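\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\LCB}{LCB}
\DeclareMathOperator{\Imag}{Im}

\title{Sequential Estimation beyond Gaussian Resources:\\ the Iterated Deficiency Determines the Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

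\begin{document}
\maketitle

\begin{abstract}
In Sequential Estimation under Multiple Resources (SEMR), a learner spends $n$ samples on $k$ sources of unknown quality to estimate a parameter that they share. Masoumian, Kiyani and Yassaee showed that the regret for Gaussian sources is $n^{-3/2}$ up to a logarithm. They suggested reaching other families through the second-order term in the Cram\'er--Rao bound. We determine how far this can go. Suppose that $m$ samples from one source give an unbiased estimator whose variance is within a factor $1+D(m)/m$ of that bound. If the standardized score has bounded moments of order $p\ge4$, the worst minimax regret over all such families is of exact order
\[
\sqrt{k\,D\big(D(N)+N^{2/p}\big)}\;n^{-3/2},\qquad N=n/k .
\]
So the Gaussian rate holds throughout the class if and only if $D$ is bounded. We construct a family of helices in Gaussian noise for which one source has regret $O(n^{-3/2})$, while two sources force regret $\Omega(n^{-11/8})$ on every policy and every estimator. The matching algorithm is exactly unbiased and uses the single-source estimators only as black boxes.
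\end{abstract}

\section{Introduction}
Many sensors report something other than the quantity of interest plus noise. A ranging device, for example, reports a rough distance together with a carrier wave. The phase of the wave turns with the distance, and its amplitude is unknown. To choose among several such devices, a learner has to compare their Fisher informations, which are never observed.

Masoumian, Kiyani and Yassaee \cite{MKY} formulated this task as the SEMR problem for a general family of distributions. Their regret is the mean squared error minus the Cram\'er--Rao bound of the best source. They gave a lower bound of order $\sqrt k\,n^{-3/2}$ and, for the common mean of Gaussian sources, an algorithm that matches it up to a factor $\sqrt{\log n}$.\footnote{The exponent in their Theorem 2 is printed as $-2/3$. The one derived in its proof is $-3/2$.} In their Section 6.3 they expect the algorithmic result to extend to other families. They split the regret into an estimation term and a data collection term. The first is to be studied through second-order efficiency, and the second, they suggest, can usually be controlled by bandit methods.

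This raises a precise question. If we know how closely \emph{one} source can approach its Cram\'er--Rao bound, what follows for \emph{several} sources? We answer it up to constant factors.

\subsection{Related Works}
\subsubsection{Bandit}
Besides \cite{MKY}, the closest work is that of Neufeld, Gy\"orgy, Schuurmans and Szepesv\'ari \cite{NGSS}. For bounded sources with a common mean, they reduce the regret of the sample average to a bandit regret and obtain the rate $\sqrt k\,n^{-3/2}$. Their benchmark is the smallest variance, for which a squared observation gives unbiased feedback. Online optimal design \cite{FPVP} and multi-group mean estimation \cite{ACE} also allocate samples according to unknown variances. In our setting no unbiased feedback on the quality of a source need exist. Mukherjee, Tajer, Chen and Das \cite{MTCD} allow regular parametric sources with shared and private parameters. They prove asymptotic optimality of the sample size in a Bayesian formulation, which is a first-order statement. We know of no earlier second-order regret bound for an arbitrary family.

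Our policy borrows its confidence schedule from MOSS \cite{AB} and its use of medians from \cite{BCL}. Lemma \ref{lem:bandit} is the standard change of measure of \cite{ACFS}.

\subsubsection{Efficient Estimation}
Hodges and Lehmann \cite{HL} measure a second-order loss by the number of observations it wastes, which they call the deficiency. Efron \cite{Ef75} related such losses to the curvature of the model. Klaassen \cite{Kl} showed that an asymptotically linear estimator can be turned into a consistent estimator of its own influence function. We need a sharp rate for a related conversion. For this we use the Hoeffding decomposition, as Efron and Stein \cite{ES} did for the jackknife, and averaging over subsamples, in the spirit of \cite{Ef14}. The new step is to project a jackknife at one sample size onto a jackknife at another. Twisted signal curves in Gaussian noise are classical in modulation theory \cite{WJ}. The new step in the lower bound is to tune them to a prescribed deficiency at all sample sizes simultaneously.

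\subsection{Main Result}
Let $D(m)$ bound the deficiency of an unbiased estimator based on $m$ samples from one source. Theorem \ref{thm:main} shows that the worst minimax regret is of order $\sqrt{k\,D(D(N)+N^{2/p})}\,n^{-3/2}$. Three cases are:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
D(m)&\text{guarantee for one source}&\text{worst regret for $k\ge2$ sources}\\ \hline
\text{a constant }D& D\,n^{-2}&\sqrt{kD}\;n^{-3/2}\\
\sqrt m& n^{-3/2}& k^{3/8}\,n^{-11/8}\\
m^\beta,\ 0<\beta<1& n^{\beta-2}& n^{-1}(k/n)^{(1-\beta\max\{\beta,\,2/p\})/2}
\end{array}
\]
The first row extends the Gaussian rate, without the logarithm, to every family with bounded deficiency and bounded score kurtosis. The nuisance parameter may be infinite-dimensional. The other rows show where the program of \cite{MKY} stops. There, the regret with two sources is polynomially larger than both the single-source regret and the Gaussian rate. The obstruction lies in the data collection term, so no choice of final estimator removes it.

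\subsection{Organization of The Paper}
Section \ref{sec:back} gives the background and the assumptions. Section \ref{sec:alg} presents the algorithm and its regret bound. Section \ref{sec:dec} recalls the decomposition of the regret. Section \ref{sec:low} proves the lower bounds and the main theorem, and Section \ref{sec:disc} discusses what remains open. The Appendix proves the estimation lemma used by the algorithm.

\section{Backgrounds and Problem Definition}\label{sec:back}
\subsection{Bandit}
In round $t$ a learner selects a source $A_t\in[k]$, using the past and possibly its own randomness, and receives a fresh sample from that source. Let $M_i$ be the number of selections of source $i$ in $n$ rounds. Suppose that one policy is run on sources $(P_i)$ and on sources $(P_i')$. The laws $\Prob,\Prob'$ of the two histories satisfy \cite[Lemma 15.1]{LS}
\begin{equation}\label{eq:kl}
\KL(\Prob,\Prob')=\sum_{i=1}^k\E[M_i]\,\KL(P_i,P_i').
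\end{equation}

\subsection{Fisher Information}
Let $\Theta\subseteq\R^d$ be open. Densities $(f_\theta)_{\theta\in\Theta}$ are differentiable in quadratic mean, with score $s$, if
\[
\sqrt{f_{\theta+u}}=\sqrt{f_\theta}+\tfrac12u^Ts\sqrt{f_\theta}+o(|u|)\quad\text{in }L^2 .
\]
The score is centered, and the property passes to product measures. The Fisher information is $I=\E[ss^T]$, which we assume to be invertible. We write
\[
\psi=I^{-1}s,\qquad V=\Tr(I^{-1})=\E|\psi|^2 .
\]
The following form of the Cram\'er--Rao inequality is standard.

\begin{lemma}\label{lem:cr}
Let $T(X_1,\dots,X_m)$ be unbiased for $\theta$, with a locally bounded second moment. Put $\bar\psi=\frac1m\sum_j\psi(X_j)$. Then $T-\theta-\bar\psi$ is uncorrelated with $\sum_js(X_j)$, and
\[
\E|T-\theta|^2=\frac Vm+\E|T-\theta-\bar\psi|^2 .
\]
\end{lemma}
\begin{proof}
Let $f$ now denote the joint density. Unbiasedness gives
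\[
u=\int T\big(\sqrt{f_{\theta+u}}+\sqrt{f_\theta}\big)\big(\sqrt{f_{\theta+u}}-\sqrt{f_\theta}\big).
\]
As $u\to0$, the function $T\sqrt{f_{\theta+u}}$ stays bounded in $L^2$ and converges weakly to $T\sqrt{f_\theta}$. Hence $\E[T\sum_js(X_j)^T]$ is the identity matrix. So is $\E[\bar\psi\sum_js(X_j)^T]$, and both claims follow.
\end{proof}

\subsection{Problem Definition}
A \emph{family} is a collection $\{P_{\theta,\sigma}\}$, where $\theta\in\Theta$ and $\sigma$ ranges over an arbitrary set. An \emph{environment} consists of $k\ge2$ sources $P_{\theta,\sigma_1},\dots,P_{\theta,\sigma_k}$. The learner knows the family but none of $\theta,\sigma_1,\dots,\sigma_k$. After $n$ rounds it returns an estimate $\hat\theta$. With $V_i$ the value of $V$ for source $i$, the regret is
\begin{equation}\label{eq:reg}
\Reg(n)=\E|\hat\theta-\theta|^2-\frac{V_*}{n},\qquad V_*=\min_iV_i .
\end{equation}
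For $d=1$ this is the regret of \cite{MKY}. For $d>1$ they compare with the source that maximizes $\Tr I$, so an upper bound on (\ref{eq:reg}) also bounds their regret.

A \emph{profile} is a nondecreasing function $D:[1,\infty)\to[1,\infty)$ such that $D(x)/x$ is nonincreasing. In particular, $D(cx)\le cD(x)$ for $c\ge1$.

\begin{mydef}
Let $D$ be a profile, $\Gamma>0$, $4\le p<\infty$ and $\mu\ge1$. A family belongs to $\Fc_d(D,\Gamma,p,\mu)$ if the following hold at every $(\theta,\sigma)$.
\begin{enumerate}
\item[(A1)] It is differentiable in quadratic mean in $\theta$, and $V\le\Gamma$.
\item[(A2)] For every integer $m\ge D(m)$, a statistic $T_m$ of $m$ independent samples, the same for all $(\theta,\sigma)$, satisfies
\[
\E T_m=\theta,\qquad \E|T_m-\theta|^2\le\frac Vm\Big(1+\frac{D(m)}m\Big).
\]
\item[(A3)] The $L^p$ norm of each coordinate of $\psi$ is at most $\mu$ times its $L^2$ norm.
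\end{enumerate}
\end{mydef}

Condition (A2) says that the problem with one source has regret at most $VD(m)/m^2$. Averaging over permutations, we may assume that $T_m$ is symmetric. Throughout the paper,
\[
N=n/k\ge1\qquad\text{and}\qquad D(N)\le N .
\]

Gaussian sources with a common mean satisfy (A2) with $D\equiv1$. For a nonlinear example, observe $(a,b)$ in standard Gaussian noise, where $a>0$, $\theta=ab\in(-1,1)$ and $\sigma=a^2-b^2\in[1,2]$. Here $V=a^2+b^2\in[1,3]$. The product of the two sample means has variance $V/m+1/m^2$, so again $D\equiv1$ works.

\section{Algorithm}\label{sec:alg}
Fix a family in $\Fc_d(D,\Gamma,p,\mu)$. Let $\kappa$ bound the kurtosis of every coordinate of $\psi$; one may take $\kappa=\mu^4$. Set
\[
H=\mu^2N^{2/p},\qquad K=\kappa+D\big(D(N)+H\big).
\]
We will use the inequalities
\begin{equation}\label{eq:profile}
D(t)\le\sqrt{Kt}\le t\quad\text{if }K\le t\le N,\qquad
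D(t)\le t\sqrt{K/N}\le t\quad\text{if }K\le N\le t .
\end{equation}
For the first, note that $D(D(t))\le K$. If $D(t)>t$, then $K\ge D(D(t))\ge D(t)>t$, a contradiction. So $D(t)\le t$, whence $D(t)/t\le D(D(t))/D(t)\le K/D(t)$. The second follows from $D(t)/t\le D(N)/N$.

\subsection{Estimating the Quality of a Source}
Let $t$ be an integer with $K\le t\le N$, and put
\[
m=\min\big\{t,\lceil D(N)+H\rceil\big\}.
\]
Then $D(m)\le D(t)\le m\le t$, so both $T_m$ and $T_t$ are available. Also $D(m)\le2K$.

Take $4t$ samples from one source, named $Y_1,\dots,Y_{2t}$ and $(X_j,X_j')_{j\le t}$. The following steps are carried out for each coordinate of $\theta$ separately. For $\ell\in\{m,t\}$ define
\[
g_\ell(x)=\ell\binom{2t}{\ell-1}^{-1}\sum_{S\subseteq[2t],\,|S|=\ell-1}T_\ell(x,Y_S),\qquad
u_\ell=\Big(\frac{g_\ell(X_j)-g_\ell(X_j')}{\sqrt2}\Big)_{j\le t}.
\]
Give $\R^t$ the inner product $\ip{u}{u'}=\frac1t\sum_ju_ju_j'$ and the corresponding norm. Put
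\begin{equation}\label{eq:vhat}
\hat v=\min\Big\{\frac{\ip{u_m}{u_t}^2}{\|u_t\|^2},\ 2\|u_t\|^2\Big\},
\end{equation}
with $\hat v=0$ if $u_t=0$. Let $\hat V$ be the sum of $\hat v$ over the $d$ coordinates.

\begin{lemma}\label{lem:est}
$\E|\hat V-V|\le600\,V\sqrt{K/t}$.
\end{lemma}

The proof is in the Appendix. Informally, both $u_m$ and $u_t$ approximate the same vector of differences of $\psi$. The vector $u_t$ has the more accurate direction, but its length fluctuates. The vector $u_m$ is averaged over many small subsamples, so its component along $\psi$ is stable. Formula (\ref{eq:vhat}) takes the direction from $u_t$ and the length from $u_m$. The two errors balance at $m\approx D(t)$, which is why $D$ is composed with itself.

\subsection{Block Lower Confidence Bound}
If $N<2K$, the learner samples only source $1$ and returns $T_n$. Otherwise, let $j_0\le0$ be the smallest integer with $2^{j_0}N\ge2K$. For each \emph{level} $j\ge j_0$ define
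\[
t_j=\lfloor2^{\min\{j,0\}}N\rfloor,\qquad q_j=2|j|+3,\qquad b_j=4q_jt_j,\qquad r_j=9600\,\Gamma\sqrt{K/t_j}.
\]
Note that $K\le t_j\le N$. A block of $b_j$ samples from source $i$ gives $q_j$ independent copies of $\hat V$ with $t=t_j$. Let $\hat V_{i,j}$ be their median.

\begin{algorithm}[h]
\KwIn{$n,\Gamma,D,p,\mu,\kappa$ and the estimators $T_m$}
$n'=n$, and $j_i=j_0$, $\LCB_i=-\infty$ for all $i\in[k]$\;
\While{$n'>0$}{
Choose $i$ minimizing $\LCB_i$, and put $j=j_i$\;
\eIf{$n'<2b_j$}{
Draw a last block of $n'$ samples from source $i$, and set $n'=0$\;
}{
Draw a block of $b_j$ samples from source $i$\;
Set $\LCB_i=\hat V_{i,j}-r_j$, \ $j_i=j+1$, \ $n'=n'-b_j$\;
}}
\KwOut{$\hat\theta=\frac1n\sum_{\text{blocks}}\ell\,T_\ell(\text{block})$, where $\ell$ is the size of the block}
\caption{Block LCB}
\end{algorithm}

The last block has size $n$ or is at least as large as the preceding one. Hence every block has size at least $K$, and $T_\ell$ exists by (\ref{eq:profile}).

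\subsection{Regret Analysis}
\begin{theorem}\label{thm:up}
For every family in $\Fc_d(D,\Gamma,p,\mu)$ and every environment, Block LCB is unbiased and satisfies
\[
\Reg(n)\le C\,\Gamma\sqrt{kK}\;n^{-3/2},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Put $\gamma=\Gamma\sqrt{K/N}$. We must show that $n^2\Reg(n)=O(n\gamma)$. All implied constants below are absolute. If $N<2K$, then $n\ge D(n)$ and the error of $T_n$ is at most $2\Gamma/n$, which suffices. Assume that $N\ge2K$.

The source and size of a block are chosen before it is drawn, and the sizes sum to $n$. So the terms $\ell(T_\ell-\theta)$ are martingale differences with sum $n(\hat\theta-\theta)$. This proves unbiasedness. With $\Delta_i=V_i-V_*$, orthogonality and (A2) give
\begin{equation}\label{eq:blocks}
n^2\Reg(n)\le\E\sum_{\text{blocks}}\ell\,\Delta_i+\Gamma\,\E\sum_{\text{blocks}}D(\ell).
\end{equation}

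\emph{The second sum.} Each pair $(i,j)$ is used at most once. A block with $\ell<N$ either has a negative level or is the last one. By (\ref{eq:profile}),
\[
\sum_{\text{blocks}}D(\ell)\le n\sqrt{K/N}+k\sum_{j_0\le j<0}\sqrt{Kb_j}+\sqrt{KN}=O\big(n\sqrt{K/N}\big).
\]

\emph{The first sum.} Generate the samples for every pair $(i,j)$ in advance, so that all the medians are defined. Let $\Ec_{i,j}=(|\hat V_{i,j}-V_i|-r_j)_+$. By Lemma \ref{lem:est} and Markov's inequality, one copy of $\hat V$ errs by more than $xr_j$ with probability at most $1/(16x)$. If the median does so, then at least $|j|+2$ copies do. For $x\ge1$ this gives
\[
\Prob\big(|\hat V_{i,j}-V_i|>xr_j\big)\le2^{q_j}(16x)^{-|j|-2}\le(4x)^{-|j|-2}.
\]
Integrating over $x\ge1$ and using $r_j=O(\gamma2^{|j|/2})$, we obtain
\begin{equation}\label{eq:excess}
\E\,\Ec_{i,j}\le4^{-|j|}r_j=O(\gamma2^{-|j|}).
\end{equation}
Let $i^*$ be a best source and $Z=\sum_j\Ec_{i^*,j}$. Then $\E Z=O(\gamma)$, and $\LCB_{i^*}\le V_*+Z$ at all times.

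If source $i$ is chosen at a level $j>j_0$, then
\[
V_i-2r_{j-1}-\Ec_{i,j-1}\le\LCB_i\le V_*+Z .
\]
Since $r_{j-1}\le2r_j$, it follows that $\Delta_i\le4r_j+\Ec_{i,j-1}+Z$. This also holds at level $j_0$ if we put $\Ec_{i,j_0-1}=0$, because $t_{j_0}<4K$ gives $r_{j_0}\ge\Gamma$. A block at level $j$ has size at most $2b_j$, and $r_j=r_0$ for $j\ge0$. Therefore
\[
\sum_{\text{blocks}}\ell\,\Delta_i\le4nr_0+8k\sum_{j_0\le j<0}b_jr_j+2\sum_{i=1}^k\sum_{j\ge j_0}b_{j+1}\Ec_{i,j}+nZ .
\]
We have $r_0=O(\gamma)$, and $b_jr_j=O(N\gamma\,q_j2^{-|j|/2})$ for $j<0$. Also $b_{j+1}=O(Nq_j)$. By (\ref{eq:excess}) and $kN=n$, each of the four terms has expectation $O(n\gamma)$.
\end{proof}

\section{Regret Decomposition}\label{sec:dec}
Let $d=1$, and let $I_i$ be the information of source $i$. The policy does not depend on $\theta$, so the score of the whole history is the sum of the scores of the samples. These are martingale differences. The history therefore has Fisher information
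\[
J(\theta)=\E_\theta\sum_{t=1}^nI_{A_t}.
\]
The second decomposition of \cite{MKY} is $\Reg(n)=R_{\tilde\theta}(n)+R_I(n)$, where
\[
R_{\tilde\theta}(n)=\E(\hat\theta-\theta)^2-\frac1{J(\theta)},\qquad
R_I(n)=\frac1{J(\theta)}-\frac1{n\max_iI_i}.
\]
The data collection term $R_I$ depends only on the policy, and both of our lower bounds come from it.

To cover biased estimators as well, we use the van Trees inequality \cite{GL}. It applies to any likelihood that is absolutely continuous in $\theta$. If $\theta$ has the prior density $\tau^{-1}\cos^2(\pi\theta/2\tau)$ on $[-\tau,\tau]$, it states that every estimator satisfies
\begin{equation}\label{eq:vt}
\E(\hat\theta-\theta)^2\ge\frac1{\E J(\theta)+\pi^2/\tau^2},
\end{equation}
where both expectations include the prior.

\section{Lower Bound}\label{sec:low}
Our first lower bound uses one family for all $n$ and $k$, and does not require unbiasedness.

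\begin{theorem}\label{thm:helix}
For every profile $D$ there is a family with $\Theta=\R$ and Gaussian scores that satisfies (A1) with $\Gamma=1$ and (A2), and has the following property. For all $n$ and $k\ge2$ with $D(N)\le N$, every policy and every estimator have an environment in which
\[
\Reg(n)\ge\frac1{200}\sqrt{k\,D(D(N))}\;n^{-3/2}.
\]
The same statement holds with $R_I(n)$ in place of $\Reg(n)$.
\end{theorem}

The second shows that the moment term in Theorem \ref{thm:up} is also necessary.

\begin{theorem}\label{thm:rare}
Let $p\ge4$ and $G=N^{2/p}$, and suppose that $G\ge D(N)$. There is a family in $\Fc_1(D,1,p,2\sqrt p)$, depending on $N$, for which every policy with an unbiased estimator has an environment in which
\[
\Reg(n)\ge\frac1{50}\sqrt{k\,D(G)}\;n^{-3/2}.
\]
\end{theorem}

The bandit step is the same in both proofs. The main work is to verify (A2) at every sample size.

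\subsection{Lower Bound for the Term $R_I(n)$}
\begin{lemma}\label{lem:bandit}
Suppose that two nuisance values $\sigma_-,\sigma_+$ have informations $I_-<I_+$ that do not depend on $\theta$. Put $\Lambda=I_+-I_-$. Let $\theta$ have a prior on whose support $\KL(P_{\theta,\sigma_-},P_{\theta,\sigma_+})\le1/(8N)$. For every policy there is an $i$ such that, if source $i$ has $\sigma_+$ and the others have $\sigma_-$, then
\[
\E J(\theta)\le nI_+-n\Lambda/4 .
\]
\end{lemma}
\begin{proof}
Let $\Prob_i$ be the joint law of $\theta$ and the history in this configuration. Let $\Prob_0$ be the joint law when all sources have $\sigma_-$. Choose $i$ with $\E_0M_i\le N$. By (\ref{eq:kl}), $\KL(\Prob_0,\Prob_i)\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence $\E_iM_i\le N+n/4\le3n/4$, which gives the claim.
\end{proof}

If the prior is concentrated at $\theta=0$, the lemma gives an environment with
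\begin{equation}\label{eq:RI}
R_I(n)\ge\frac{\Lambda}{4nI_+^2}.
\end{equation}

\subsection{A Family of Helices}
We prove Theorem \ref{thm:helix}. For each rational $L\ge1$ with $D(L)\le L$, define
\[
\omega=\frac{\sqrt{D(L)}}4,\qquad \rho=\frac{\sqrt{D(D(L))}}{D(L)},\qquad h=\frac1{\sqrt L}.
\]
The nuisance parameter is $\sigma=(L,a)$, with amplitude $a\in[\rho,\rho+h]$. A sample reveals the label $L$ and the pair
\[
(x,z)=\big(\theta,\ ae^{\ii\omega\theta}\big)+\text{standard Gaussian noise in }\R\times\mathbb C\cong\R^3 .
\]
The score is Gaussian, and $I=1+a^2\omega^2$. Since $D(L)/L\le D(D(L))/D(L)$, we have $h\le\rho$. Hence
\begin{equation}\label{eq:pitch}
a^2\omega^2\le4\rho^2\omega^2=\frac{D(D(L))}{4D(L)}\le\frac14,\qquad\text{and so}\qquad \frac45\le V\le1 .
\end{equation}
To verify (A2), take $m$ samples with means $\bar x,\bar z$. The estimator may depend on the observed label $L$.

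\paragraph{Sample sizes $m\le D(L)$.}
Take $T_m=\bar x$. Its variance is $(V/m)(1+a^2\omega^2)$. By (\ref{eq:pitch}), $a^2\omega^2\le D(D(L))/D(L)\le D(m)/m$, as required.

\paragraph{Sample sizes $m>D(L)$.}
Let $\hat a$ be the point of $[\rho,\rho+h]$ nearest to $|\bar z|$. Take
\[
T_m=\bar x+\lambda(\hat a)\,U,\qquad U=\Imag\big(\bar ze^{-\ii\omega\bar x}\big),\qquad \lambda(a)=\frac{a\omega}{1+a^2\omega^2}.
\]
Write $\bar x=\theta+\xi$ and $\bar ze^{-\ii\omega\theta}=a+\zeta$, with $\zeta=\zeta_1+\ii\zeta_2$. The variables $\xi,\zeta_1,\zeta_2$ are independent $\Ncal(0,1/m)$. Changing the signs of $\xi$ and $\zeta_2$ preserves $\hat a$ and changes the sign of $T_m-\theta$. So $T_m$ is unbiased. Its variance is finite and does not depend on $\theta$.

Put $U_0=\zeta_2-a\omega\xi$. Then $\bar\psi=V(\xi+a\omega\zeta_2)=\xi+\lambda(a)U_0$, and
\begin{equation}\label{eq:rem}
T_m-\theta-\bar\psi=\lambda(\hat a)(U-U_0)+\big(\lambda(\hat a)-\lambda(a)\big)U_0 .
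\end{equation}

For the first term, write
\[
U-U_0=a(\omega\xi-\sin\omega\xi)+\Imag\big(\zeta(e^{-\ii\omega\xi}-1)\big).
\]
The two summands are orthogonal, because the second is centered given $\xi$. The bounds $|y-\sin y|\le y^2/2$ and $|e^{-\ii y}-1|\le|y|$ give
\[
m^2\,\E(U-U_0)^2\le\tfrac34a^2\omega^4+\omega^2\le2\omega^2 .
\]
As $0\le\lambda(\hat a)\le2\rho\omega$ and $m>D(L)$,
\[
m^2\,\E\big[\lambda(\hat a)^2(U-U_0)^2\big]\le8\rho^2\omega^4=\frac{D(D(L))}{32}\le\frac{D(m)}{32}.
\]

For the second term, $|\lambda'|\le\omega$ and $|\hat a-a|\le\min\{h,|\zeta|\}$. Moreover, $\E U_0^2=I/m$ and $\E[|\zeta|^2U_0^2]=(4+2a^2\omega^2)/m^2\le4I/m^2$. Thus
\[
m^2\,\E\big[(\lambda(\hat a)-\lambda(a))^2U_0^2\big]\le\omega^2I\min\Big\{\frac mL,4\Big\}
\le\frac5{16}D(L)\min\Big\{\frac mL,1\Big\}\le\frac5{16}D(m).
\]
The last step uses the monotonicity of $D(x)/x$ if $m\le L$, and that of $D$ if $m\ge L$. Now (\ref{eq:rem}) gives
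\[
m^2\,\E(T_m-\theta-\bar\psi)^2\le2\Big(\frac1{32}+\frac5{16}\Big)D(m)=\frac{11}{16}D(m)\le VD(m).
\]
By Lemma \ref{lem:cr}, this is (A2).

\paragraph{The regret.}
Take $\sigma_-=(N,\rho)$ and $\sigma_+=(N,\rho+h/2)$. At every $\theta$, their divergence is $h^2/8=1/(8N)$. Their information gap satisfies
\[
\Lambda\ge\omega^2\rho h=\frac1{16}\sqrt{\frac{D(D(N))}N}.
\]
Apply Lemma \ref{lem:bandit} with the prior of (\ref{eq:vt}), choosing $\tau$ so that $\pi^2/\tau^2=n\Lambda/8$. For the resulting $i$, the average of the regret over the prior is at least
\[
\frac1{nI_+-n\Lambda/8}-\frac1{nI_+}\ge\frac{\Lambda}{8nI_+^2}\ge\frac1{200\,n}\sqrt{\frac{D(D(N))}N},
\]
because $I_+\le5/4$. Some $\theta$ attains at least this average. The claim about $R_I$ follows from (\ref{eq:RI}). \qed

\subsection{A Family with Rare Precise Samples}
We prove Theorem \ref{thm:rare}. Note that $1\le G\le\sqrt N$ and $D(G)\le D(N)\le G$. Put
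\[
q=\frac1{16N},\qquad \delta=\frac{\sqrt{qD(G)}}4,\qquad \alpha=1+\delta,\qquad \Theta=(-\sqrt q,\sqrt q).
\]
A sample is a triple $(x,B,z)$, with $x$ independent of $(B,z)$ and $z\mid B\sim\Ncal(B\sqrt G\,\theta,1)$. There are two nuisance values:
\[
\sigma_-:\ x\sim\Ncal(\theta,1),\ B=0;\qquad\qquad
\sigma_+:\ x\sim\Ncal(\alpha\theta,1),\ B\sim\text{Bernoulli}(q).
\]
Then $I_-=1$ and $I_+=\alpha^2+qG$. Let $\varepsilon=D(G)/G\in[1/G,1]$. Since $G^2\le N$, both $\delta$ and $qG$ are at most $\varepsilon/16$. Hence $I_+\le1+\varepsilon/5$.

A standard Gaussian variable has $L^p$ norm at most $\sqrt p$. Under $\sigma_-$ the score is standard Gaussian. Under $\sigma_+$ it is $\Ncal(0,\alpha^2+GB)$ given $B$, so its $L^p$ norm is at most $\sqrt p\,(\alpha+\sqrt G\,q^{1/p})\le2\sqrt{pI_+}$. This proves (A3).

Both estimators below equal $\bar x$ under $\sigma_-$, where (A2) is then immediate. We check (A2) under $\sigma_+$, writing $V=1/I_+$.

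\paragraph{Sample sizes $m\le G$.}
Take
\[
T_m=\bar x-\frac{\delta}{q\sqrt G}\cdot\frac1m\sum_jB_jz_j .
\]
Its mean is $\alpha\theta-\delta\theta=\theta$, and $m\Var T_m\le1+\delta^2(1+G\theta^2)/(qG)\le1+\varepsilon/8$. Therefore
\[
I_+\,m\Var T_m\le(1+\varepsilon/5)(1+\varepsilon/8)\le1+\varepsilon\le1+D(m)/m .
\]

\paragraph{Sample sizes $m>G$.}
Let $F=\ind\{\text{some }B_j=1\}/(1-(1-q)^m)$. Then $\E F=1$, and
\[
\Var F=\frac1{(1-q)^{-m}-1}\le\frac1{mq(1+mq/2)}.
\]
Take
\[
T_m=\bar x-\frac\delta\alpha F\bar x+\frac{V\sqrt G}m\sum_jB_j\Big(z_j-\frac{\sqrt G}{\alpha}\bar x\Big).
\]
This is unbiased, because $\bar x$ is independent of the pairs $(B_j,z_j)$. The score is $\alpha(x-\alpha\theta)+\sqrt GB(z-\sqrt G\theta)$. Using $V\alpha^2=1-VqG$, we find
\[
T_m-\theta-\bar\psi=-\frac\delta\alpha(F-1)\bar x-VG(\bar B-q)\Big(\frac{\bar x}\alpha-\theta\Big).
\]
Since $\theta^2\le q$, we have $\E\bar x^2/\alpha^2\le(1+mq)/m$. It follows that
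\[
m^2\,\E(T_m-\theta-\bar\psi)^2\le2\Big(\frac{2\delta^2}q+G^2q\Big)\le\frac{D(G)}4+\frac18\le VD(m).
\]
Lemma \ref{lem:cr} again gives (A2).

\paragraph{The regret.}
At $\theta=0$ the two distributions differ only through $B$. Their divergence is $-\log(1-q)\le2q=1/(8N)$. Also $\Lambda\ge2\delta=\frac18\sqrt{D(G)/N}$. By (\ref{eq:RI}) and $I_+\le5/4$, some environment with $\theta=0$ has
\[
R_I(n)\ge\frac1{50\,n}\sqrt{\frac{D(G)}N}.
\]
It remains to show that $R_{\tilde\theta}(n)\ge0$ there. Keep the nuisance values fixed. The likelihood ratio of the history at $\theta$ against $0$ is $\mathcal L_\theta=\exp(\theta S-\theta^2Q/2)$. Here $S$ is the score at $0$, which has all exponential moments, and $Q$ is bounded. Unbiasedness and the Cauchy--Schwarz inequality give $\theta^2\le\E_0[\hat\theta^2]\,\E_0(\mathcal L_\theta-1)^2$. Divide by $\theta^2$ and let $\theta\to0$. Dominated convergence yields $\E_0\hat\theta^2\ge1/\E_0S^2=1/J(0)$. \qed

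\subsection{Combining The Results}
Define
\[
\mathfrak R(n,k)=\sup_{\text{family}\,\in\,\Fc_d(D,\Gamma,p,\mu)}\ \ \inf_{\text{policy, unbiased }\hat\theta}\ \ \sup_{\text{environment}}\ \Reg(n).
\]
The learner in this definition may be tailored to the family.

\begin{theorem}\label{thm:main}
Let $D$ be a profile, $d\ge1$, $p\ge4$, $\mu\ge2\sqrt p$, $k\ge2$ and $D(N)\le N$. There are absolute constants $c,C>0$ such that
\[
c\ \le\ \frac{\mathfrak R(n,k)}{\Gamma\sqrt{k\,D\big(D(N)+N^{2/p}\big)}\;n^{-3/2}}\ \le\ C\mu^2 .
\]
\end{theorem}
\begin{proof}
Let $G=N^{2/p}$. With $\kappa=\mu^4$ we have $K\le2\mu^4D(D(N)+G)$, so Theorem \ref{thm:up} gives the upper bound.

For the lower bound, $D(D(N)+G)\le2D(\max\{D(N),G\})$. When $d=\Gamma=1$, apply Theorem \ref{thm:helix} or Theorem \ref{thm:rare}, according to which of $D(N)$ and $G$ is larger. For $d>1$, add $d-1$ parameters that every source observes with independent $\Ncal(0,\epsilon)$ noise. Estimating them by sample means preserves (A2), and (A3) is preserved as well. A scalar learner can simulate these coordinates, so the lower bound decreases by at most $(d-1)\epsilon/n$. Take $\epsilon$ small enough that $V\le2$ and at least half of the bound remains. Finally, multiplying $\theta$ by $\sqrt{\Gamma/2}$ multiplies both $V$ and the regret by $\Gamma/2$.
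\end{proof}

\section{Discussion}\label{sec:disc}
\subsection{The Logarithmic Factor}
For bounded deficiency, Theorem \ref{thm:up} has no logarithmic factor. By Theorem \ref{thm:helix}, every unbounded profile forces an unbounded extra factor. For example, take $D(m)=1+\log m$ and a family with Gaussian scores. In Theorem \ref{thm:up} we may choose $\kappa=3$, $p=\max\{4,\log N\}$ and $\mu=\sqrt p$. The helices for this profile then have minimax regret $\Theta(\sqrt{k\log\log N}\,n^{-3/2})$ for large $N$.

\subsection{Impacts of Dimension $d$}
Once $\Tr(I^{-1})$ is bounded, the constants do not depend on $d$. For Gaussian sources whose covariances have Frobenius norm at most $\Gamma_F$, Theorem \ref{thm:up} gives $O(\Gamma_F\sqrt{dk}\,n^{-3/2})$. The bound of \cite{MKY} in that setting is $O(\Gamma_F\,d\sqrt{k\log n}\,n^{-3/2})$. We do not claim that $\sqrt d$ is optimal for this particular family.

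\subsection{Further Distribution Families}
Theorem \ref{thm:main} concerns the worst family with a given profile, and an individual family can be easier. Theorem \ref{thm:rare} uses unbiasedness and a parameter interval of length about $N^{-1/2}$. We have not determined whether the term $N^{2/p}$ is needed when $\Theta=\R$, or when bias is allowed. The case $p<4$ is also not treated. Finally, Block LCB needs the horizon and the profile, and it averages over all subsamples. Its guarantee is statistical, and we make no claim about its running time.

\begin{thebibliography}{MTCD22}
\bibitem[AB09]{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.
\bibitem[ACE26]{ACE} A. Aznag, R. Cummings, and A. N. Elmachtoub. A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690, 2026.
\bibitem[ACFS02]{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32:48--77, 2002.
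\bibitem[BCL13]{BCL} S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inform. Theory}, 59:7711--7717, 2013.
\bibitem[Efr75]{Ef75} B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.}, 3:1189--1242, 1975.
\bibitem[Efr14]{Ef14} B. Efron. Estimation and accuracy after model selection. \emph{J. Amer. Statist. Assoc.}, 109:991--1007, 2014.
\bibitem[ES81]{ES} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9:586--596, 1981.
\bibitem[FPVP21]{FPVP} X. Fontaine, P. Perrault, M. Valko, and V. Perchet. Online A-optimal design and active linear regression. In \emph{ICML}, 2021. arXiv:1906.08509.
\bibitem[GL95]{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem[HL70]{HL} J. L. Hodges and E. L. Lehmann. Deficiency. \emph{Ann. Math. Statist.}, 41:783--801, 1970.
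\bibitem[Kla87]{Kl} C. A. J. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.}, 15:1548--1562, 1987.
\bibitem[LS20]{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[MKY21]{MKY} A. Masoumian, S. Kiyani, and M. H. Yassaee. Sequential estimation under multiple resources: a bandit point of view. arXiv:2109.14703, 2021.
\bibitem[MTCD22]{MTCD} A. Mukherjee, A. Tajer, P.-Y. Chen, and P. Das. Active sampling of multiple sources for sequential estimation. arXiv:2208.05406, 2022.
\bibitem[NGSS14]{NGSS} J. Neufeld, A. Gy\"orgy, D. Schuurmans, and C. Szepesv\'ari. Adaptive Monte Carlo via bandit allocation. In \emph{ICML}, 2014. arXiv:1405.3318.
\bibitem[WJ65]{WJ} J. M. Wozencraft and I. M. Jacobs. \emph{Principles of Communication Engineering}. Wiley, 1965.
\end{thebibliography}

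\appendix
\section{Proof of Algorithm}
We begin with a deterministic fact about formula (\ref{eq:vhat}).

\begin{lemma}[Projection]\label{lem:proj}
Let $\Psi,e,f$ be vectors in a Euclidean space, and let $v>0$. Define $\hat v$ by (\ref{eq:vhat}) with $u_m=\Psi+e$ and $u_t=\Psi+f$. Then $|\hat v-v|\le52\,\Xi$, where
\[
\Xi=\big|\|\Psi\|^2-v\big|+\|f\|^2+|\ip\Psi e|+\|e\|\,\|f\| .
\]
\end{lemma}
\begin{proof}
We always have $0\le\hat v\le4\|\Psi\|^2+4\|f\|^2\le4v+4\Xi$. If $\Xi>v/16$, this gives $|\hat v-v|\le3v+4\Xi\le52\,\Xi$.

Suppose that $\Xi\le v/16$. Then $\|u_t\|\ge\frac14(\sqrt{15}-1)\sqrt v$, so $2\|u_t\|^2\ge v$. Hence taking the minimum in (\ref{eq:vhat}) does not increase the error of its first entry. That entry is $\|\Pi u_m\|^2$, where $\Pi$ is the orthogonal projection onto the line through $u_t$. Put $x=\|\Pi\Psi\|^2$ and $y=\ip{\Pi\Psi}e$. Since $\|\Psi-\Pi\Psi\|\le\|f\|$, we have $|x-v|+|y|\le\Xi$. In particular $x>|y|$, and $\Pi\Psi$ spans the line. Thus $\|\Pi u_m\|^2=(x+y)^2/x$, which differs from $v$ by at most $|x-v|+3|y|\le3\Xi$.
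\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Fix one coordinate, and let $\theta,\psi,T_\ell$ denote that coordinate. Put $v=\E\psi^2$. For $\ell\in\{m,t\}$ define
\[
W_\ell=\ell(T_\ell-\theta)-\sum_{j\le\ell}\psi(X_j),\qquad \eta_\ell=\E W_\ell^2 .
\]
Conditions (A1) and (A2) bound the variance of $T_\ell$ uniformly, so Lemma \ref{lem:cr} applies. Together with symmetry, it gives $\E[W_\ell\,\psi(X_1)]=0$. Summing over the coordinates, we also have
\begin{equation}\label{eq:sums}
\sum v=V,\qquad \sum\eta_\ell\le VD(\ell).
\end{equation}

\emph{Step 1: averaging over subsamples.}
The statistic $W_\ell$ is symmetric, centered and square integrable. Its Hoeffding decomposition \cite{ES} is
\[
W_\ell=\sum_{\emptyset\ne A\subseteq[\ell]}w_{|A|}(X_A),
\]
where each $w_r$ is symmetric and has mean zero in each argument separately. The terms are orthogonal, so $\eta_\ell=\sum_r\binom\ell r\E w_r^2$. Also $\E[w_1\psi]=0$.

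A uniformly random subset of $[2t]$ of size $\ell-1$ contains a given set of size $r-1$ with probability
\[
\pi_r=\binom{\ell-1}{r-1}\Big/\binom{2t}{r-1}\le\Big(\frac\ell{2t}\Big)^{r-1}.
\]
Therefore $g_\ell(x)$ is the sum of $\psi(x)$, a function of $Y$ alone, and
\[
\phi_\ell(x)=\sum_{r=1}^\ell\pi_r\sum_{S\subseteq[2t],\,|S|=r-1}w_r(x,Y_S).
\]
For a fresh sample $X$, the variable $\phi_\ell(X)$ is centered given $Y$. Its terms for different $r$ are orthogonal, and the $r$th has second moment
\[
\pi_r^2\binom{2t}{r-1}\E w_r^2=\frac{r\pi_r}\ell\binom\ell r\E w_r^2 .
\]
We have $r\pi_r\le1$ for all $r$, and $r\pi_r\le\ell/t$ for $r\ge2$. Hence
\begin{equation}\label{eq:phi}
\E\,\phi_\ell(X)^2\le\frac{\eta_\ell}\ell,\qquad \E\big(\phi_\ell(X)-w_1(X)\big)^2\le\frac{\eta_\ell}t .
\end{equation}
Let $\Psi_j=(\psi(X_j)-\psi(X_j'))/\sqrt2$. Form $e$ from $\phi_m$, and $f$ from $\phi_t$, in the same way. Then $u_m=\Psi+e$ and $u_t=\Psi+f$, with
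\begin{equation}\label{eq:norms}
\E\|e\|^2\le\frac{\eta_m}m,\qquad \E\|f\|^2\le\frac{\eta_t}t,\qquad \E\big|\|\Psi\|^2-v\big|\le v\sqrt{\frac\kappa t}.
\end{equation}
The last bound holds because $\E\Psi_1^2=v$ and $\Var(\Psi_1^2)\le(\kappa+1)v^2/2\le\kappa v^2$.

\emph{Step 2: the cross term.} We claim that
\begin{equation}\label{eq:cross}
\E|\ip\Psi e|\le5\sqrt{v\eta_m/t}.
\end{equation}
If $m=t$, this follows from (\ref{eq:norms}) and Cauchy--Schwarz. Otherwise $m\ge H$. Given $Y$, the pairs $(\Psi_j,e_j)$ are i.i.d., and
\[
\E[\ip\Psi e\mid Y]=\E[\psi(X)\phi_m(X)\mid Y]=\E\big[\psi(X)(\phi_m(X)-w_1(X))\mid Y\big].
\]
By (\ref{eq:phi}), this conditional mean has $L^1$ norm at most $\sqrt{v\eta_m/t}$.

To bound the fluctuation around it, split $\psi=\psi'+\psi''$ with $\psi'=\psi\ind\{\psi^2\le Hv\}$. Split $\Psi=\Psi'+\Psi''$ accordingly. Then $(\Psi_j')^2\le2Hv$. By (A3) and the definition of $H$,
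\[
\E(\Psi_j'')^2\le\E(\psi'')^2\le\mu^pH^{1-p/2}v=\frac{Hv}N\le\frac{Hv}t .
\]
Bounding the conditional variance shows that $\ip{\Psi'}e$ differs from its conditional mean by at most $\sqrt{2Hv\eta_m/(mt)}$ in $L^1$. For $\ip{\Psi''}e$, this distance is at most $2\E|\Psi_1''e_1|\le2\sqrt{Hv\eta_m/(mt)}$. Since $H\le m$ and $1+\sqrt2+2\le5$, we obtain (\ref{eq:cross}).

\emph{Step 3: conclusion.} By (\ref{eq:norms}) and (\ref{eq:cross}), the quantity $\Xi$ of Lemma \ref{lem:proj} satisfies
\[
\E\,\Xi\le v\sqrt{\frac\kappa t}+\frac{\eta_t}t+5\sqrt{\frac{v\eta_m}t}+\sqrt{\frac{\eta_m\eta_t}{mt}}.
\]
Sum over the coordinates, using (\ref{eq:sums}) and Cauchy--Schwarz. Lemma \ref{lem:proj} gives
\[
\E|\hat V-V|\le52\,V\left(\sqrt{\frac\kappa t}+\frac{D(t)}t+5\sqrt{\frac{D(m)}t}+\sqrt{\frac{D(m)D(t)}{mt}}\right).
\]
Recall that $\kappa\le K$, $D(t)\le\sqrt{Kt}$, $D(t)\le m$ and $D(m)\le2K$. The right side is therefore at most $52(2+6\sqrt2)\,V\sqrt{K/t}\le600\,V\sqrt{K/t}$.
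\end{proof}

\end{document}
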